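# THE EXACT WORST-CASE COST OF POLYAK'S MOMENTUM IN NON-CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent lower bounds show that SGD with heavy-ball momentum (SHB) can have a worse smooth non-convex guarantee than SGD, provided the noise is small relative to the momentum parameter $\beta$. We replace these bounds by an equality. For every horizon $T$, every noise level and every step size $\eta\le(1-\beta)/L$, we compute the worst-case averaged squared gradient norm of SHB exactly. With both step sizes tuned and $\beta$ fixed, SHB exceeds SGD by $\big(\frac{2\beta^2}{1-\beta^2}+o(1)\big)\frac{\Delta L}{T}$, whatever the noise level. We also locate a sharp crossover, at $\beta$ of order $T^{-1/2}$, below which momentum is strictly better. For deterministic Signum and Muon, we raise the known lower-bound factor $(1-\beta)^{-1/4}$ to the optimal $(1-\beta)^{-1/2}$, which answers an open question. We also extend their separation from the momentum-free methods from $\beta>0.863$ to all $\beta>0$.

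## 1 INTRODUCTION

The heavy-ball update of Polyak (1964) was designed for ill-conditioned quadratics. It is now part of most optimizers for neural networks, including Signum (Bernstein et al., 2018) and Muon (Jordan et al., 2024). On general smooth non-convex problems it cannot improve the order of convergence, because SGD is already rate-optimal (Arjevani et al., 2023). Its effect must be sought in constants and lower-order terms.

Anonymous (2027) made this comparison by placing lower bounds for momentum methods against upper bounds for their momentum-free versions. For SHB, the resulting large-$T$ separation requires
$$\frac{\sigma^2}{2\Delta L}<\frac{4\beta^2}{1-\beta^2},\tag{1}$$
where $\sigma^2$ is the noise variance, $\Delta$ the initial gap and $L$ the smoothness constant. This leaves open whether stronger noise removes the disadvantage of momentum, and how large the disadvantage really is. For Signum and Muon, even the exponent of $1-\beta$ was left undetermined.

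We answer these questions. The main step is a comparison principle: over a range of step sizes, no smooth function and no oracle is harder for SHB than an isotropic quadratic with additive noise.

### 1.1 Summary of Our Contributions

- In Section 4.1, we determine the exact worst case of SHB and derive a closed-form guarantee with the same leading constant as that of SGD.
- In Section 4.2, we compute the gap between tuned SHB and tuned SGD and remove condition (1). We identify the crossover in $\beta$, and we give the order of the gap uniformly as $\beta\to1$. Section 4.3 proves a separation for Nesterov momentum.
- In Sections 5 and 6, we obtain the optimal dependence on $1-\beta$ for Signum and Muon, under both the averaged and the best-iterate criterion. Under the averaged criterion, the separation holds for every $\beta>0$.

### 1.2 Related Work

The closest work is Anonymous (2027); Kim & Yun (2026) report the same qualitative comparisons. From the former we take the minimax formulation, the quadratic instance, three infinite-sum formulas (rederived in Lemma A.2), and the diagonal reduction from Muon to Signum.

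Upper bounds for SGD and SHB were given by Ghadimi & Lan (2013), Liu et al. (2020) and Defazio (2020). Potentials with a gradient–velocity cross term are classical for damped dynamics (Haraux & Jendoubi, 1998). Ours has such a term, with time-dependent coefficients chosen so that nothing is lost on the quadratic.

Other limitations of momentum concern rates on convex problems (Kidambi et al., 2018; Ganesh et al., 2023; Goujaud et al., 2025; Ma & Zhang, 2026). Drori & Shamir (2020) prove non-convex lower bounds for SGD by hiding increases of the objective between iterates, a device we use in Appendix D.4. Tao et al. (2026) obtain tight stochastic rates for Muon with tuned momentum, using rotating gradients that cancel in the buffer. Our oscillating instances exploit a related cancellation, but they are deterministic and track a prescribed $\beta$.

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $a_+=\max\{a,0\}$. Throughout,
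$$M=\frac{\sigma^2}{2\Delta L},\quad r=\frac{1-\beta}{1+\beta},\quad c=\frac{1+\beta^2}{1-\beta^2},\quad N=\sqrt{1+4MT},\quad K=c+N.$$

### 2.1 Problem Settings

The class $\mathcal F_L(\Delta)$ consists of the functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. An admissible oracle uses fresh randomness at each query. It returns an unbiased estimate $g_t$ of $\nabla f(x_t)$ with variance at most $\sigma^2$.

### 2.2 Algorithms

Each method starts from $x_0=m_0=0$ and sets $m_{t+1}=\beta m_t+g_t$, where $\beta\in[0,1)$. The increment $x_{t+1}-x_t$ is $-\eta m_{t+1}$ for SHB and $-\eta\operatorname{sign}(m_{t+1})$ for Signum, with $\operatorname{sign}(0)=0$. For Muon it is $-\eta UV^\top$, where $USV^\top$ is the compact SVD of $m_{t+1}$. Taking $\beta=0$ gives SGD, SignGD and SpecGD.

### 2.3 Worst-Case Performance

For SHB, with the supremum over $f\in\mathcal F_L(\Delta)$ and admissible oracles, let
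$$W_T(\eta,\beta)=\sup\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2,\qquad W_T(\beta)=\inf_{\eta>0}W_T(\eta,\beta).$$
For Signum with $\sigma=0$, let
$$P_T(\beta)=\inf_{\eta>0}\sup_f\frac1T\sum_{t<T}\|\nabla f(x_t)\|_1,\qquad P_T^{\min}(\beta)=\inf_{\eta>0}\sup_f\min_{t<T}\|\nabla f(x_t)\|_1.$$

## 3 MOMENTUM DEPENDENCE IN EXISTING BOUNDS

The bound of Ghadimi & Lan (2013) gives $W_T(0)\le\frac{\Delta L}{T}(1+N)$. For $\sigma>0$, the SHB bound of Liu et al. (2020) has a leading constant at least twice as large. Anonymous (2027, Theorem 4.1) proves that
$$W_T(\beta)\ge\frac{\Delta L}{T}\Big(1-\frac1{2T}\Big)\Big(\sqrt{N^2-2M/r}+c-\frac M2\Big)\tag{2}$$
when $T\ge\max\{32,\,56M\log^2(400(1+M)),\,\frac6{1-\beta}\log\frac{112}{1-\beta}\}$. Comparing (2) with the SGD bound leads to condition (1).

For Signum, Theorem 5.1 and Proposition 3.4 of that paper give
$$P_T(\beta)\ge\sqrt{\frac{\Delta Ld}{T}\Big(\frac78+\frac5{12\sqrt{1-\beta}}\Big)}\qquad\Big(\beta>0.64,\ T\ge20+\frac1{1-\beta}\Big),\tag{3}$$
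$$P_T(\beta)\le\sqrt{\frac{2\Delta Ld}{T}\cdot\frac{1+3\beta}{1-\beta}}+\frac{2\sqrt{2\Delta Ld}}{T}\cdot\frac\beta{1-\beta}.\tag{4}$$
Its Proposition E.1 gives (4) for Muon on $d\times d$ matrices. We use these results only for comparison.

## 4 SGD VS SHB

### 4.1 The Exact Worst Case of SHB

Put $h=\eta L$ and define
$$y_{-1}=y_0=1,\qquad y_{t+1}=(1+\beta-h)y_t-\beta y_{t-1},\qquad w_t=y_{t-1}-y_t,$$
$$J_T(h,\beta)=\sum_{t=0}^{T-1}y_t^2+M\sum_{t=1}^{T-1}(T-t)w_t^2.\tag{5}$$

**Theorem 4.1.** *Let $T,d\ge1$ and $\sigma\ge0$. If $0<h\le1-\beta$, or if $\beta=0$ and $h>0$, then*
$$W_T(\eta,\beta)=\frac{2\Delta L}{T}J_T(h,\beta).$$
*For all other $h>0$, the right-hand side is a lower bound.*

The same argument gives a closed form on a larger range of step sizes. For $0<h<2+2\beta$, let
$$q=\frac{h}{r(2+2\beta-h)}.\tag{6}$$

**Theorem 4.2.** *If $0<h\le1-\beta^2$, then $W_T(\eta,\beta)\le\frac{\Delta L}{T}\big(c+\frac{q+1/q}{2}\big)+\sigma^2q$. In particular, the choice $h=2(1-\beta)/(N+r)$ gives, for all $T$, $\sigma$ and $\beta$,*
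$$W_T(\beta)\le\frac{\Delta L}{T}\Big(\frac{1+\beta^2}{1-\beta^2}+\sqrt{1+4MT}\Big).$$

Both theorems are proved in Appendix A. At $\beta=0$, Theorem 4.2 is exactly the Ghadimi–Lan bound.

### 4.2 The Gap Between the Tuned Methods

We can now compare the two worst cases directly. Let
$$\mathcal G_T(\beta)=\frac{T}{\Delta L}\big(W_T(\beta)-W_T(0)\big).$$

**Theorem 4.3.** *Suppose $T\ge2$ and $T\ge10K\log T$, and put $\tilde N=\sqrt{1+4M(T-2K)}$. Then*
$$\mathcal G_T(\beta)\ge\frac{2\beta}{1-\beta}\Big(\frac\beta{1+\beta}-\frac M{\tilde N}\Big)-\frac2{T^5}.$$
*If $M=0$ or $MT\ge1$, then also*
$$\mathcal G_T(\beta)\le\frac{2\beta}{1-\beta}\Big(\frac\beta{1+\beta}-\frac MN\Big(1-\frac1{\tilde N}\Big)\Big)+\frac2{T^5}.$$
*If $MT\ge1$, then $W_T(\beta)=\frac{2\Delta L}{T}\inf_{h>0}J_T(h,\beta)$ exactly.*

**Corollary 4.4.** *Fix $\Delta$, $L$ and $\sigma\ge0$, and let $T\to\infty$.*

*(a) For every fixed $\beta\in[0,1)$,*
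$$W_T(\beta)=\frac{\Delta L}{T}\Big(N+c-\frac M2+o(1)\Big),\qquad \mathcal G_T(\beta)\to\frac{2\beta^2}{1-\beta^2}.$$

*(b) If $\sigma>0$ and $\beta=s\sqrt{M/T}$ with $s>0$ fixed, then*
$$W_T(\beta)-W_T(0)=\frac{\sigma^2}{T^2}\Big(s\big(s-\tfrac12\big)+o(1)\Big).$$

Part (a) explains condition (1). The term $-M/2$ belongs to the true worst case of both methods, but the Ghadimi–Lan bound omits it. Once it is restored, the limiting gap does not depend on the noise.

Part (b) shows how far the separation extends: its sign changes at $\beta\sim\frac12\sqrt{M/T}$. Below this value SHB strictly beats every constant-step SGD, though only by a margin of order $T^{-2}$.

The next result allows the noise to grow almost linearly in $T$, and it places no upper restriction on $\beta$.

**Theorem 4.5.** *There is a universal constant $C_0$ such that, if $T\ge2$, $T\ge C_0(1+M)\log^2T$ and $\sqrt{(1+M)/T}\le\beta<1$, then*
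$$W_T(\beta)-W_T(0)=\Theta\Big(\Delta L\min\Big\{1,\frac{\beta^2}{(1-\beta)T}\Big\}\Big),$$
*with universal positive implied constants.*

These three results are proved in Appendix B.

### 4.3 Nesterov Momentum

Anonymous (2027) also raises the question of a separation for Nesterov momentum. Define $W_T^{\rm Nes}(\beta)$ like $W_T(\beta)$, for the update $x_{t+1}=x_t-\eta(g_t+\beta m_{t+1})$.

**Theorem 4.6.** *For fixed $\Delta,L,\sigma>0$ and $\beta\in(0,1)$,*
$$\liminf_{T\to\infty}\frac T{\Delta L}\big(W_T^{\rm Nes}(\beta)-W_T(0)\big)\ge\frac{2\beta^4}{1-\beta^2}.$$

The proof is in Appendix C.

## 5 SIGNGD VS SIGNUM

The bound (3) comes from quadratics. We use non-convex functions whose gradients oscillate along the trajectory while the buffer keeps one sign. Signum then moves steadily forward and meets large gradients, but the objective decreases slowly.

**Theorem 5.1.** *There are universal constants $C_1,c_1>0$ such that the following hold.*

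*(a) If $d\ge1$ and $T\ge C_1/(1-\beta)$, then*
$$P_T(\beta)\ge\frac38\sqrt{\frac{\Delta Ld}{T}\cdot\frac{1+\beta}{1-\beta}}.$$

*(b) If $d\ge1$ and $\beta\in(0,1)$ is fixed, then*
$$\liminf_{T\to\infty}\frac{P_T(\beta)}{\sqrt{2\Delta Ld/T}}\ge\sqrt{\frac{1+\beta}{1+\beta^2}}>1.$$

*(c) If $d\ge2$ and $T\ge1/(1-\beta)$, then*
$$P_T^{\min}(\beta)\ge c_1\sqrt{\frac{\Delta Ld}{(1-\beta)T}}.$$

Appendix D contains the proof. Parts (a) and (c) match (4) up to universal constants, so the exponent left open by Anonymous (2027) is $1/2$. Since (4) gives $P_T(0)\le\sqrt{2\Delta Ld/T}$, part (b) separates Signum from SignGD for every $\beta>0$.

## 6 IMPLICATIONS FOR SPECGD VS MUON

**Corollary 6.1.** *Theorem 5.1 holds for Muon on $d\times d$ matrices, with smoothness measured in the Frobenius norm and gradients in the nuclear norm.*

*Proof.* Every instance in Appendix D has the form $f(x)=\sum_i\varphi_i(x_i)$. The function $F(X)=\sum_i\varphi_i(X_{ii})$ has the same smoothness constant and initial gap, and its gradient is diagonal. For a diagonal buffer, $UV^\top$ is the entrywise sign. By induction, Muon on $F$ produces $X_t=\operatorname{diag}(x_t)$, where $x_t$ is the Signum iterate on $f$. Finally, $\|\nabla F(X_t)\|_*=\|\nabla f(x_t)\|_1$. ∎

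## 7 DISCUSSION

**Stochasticity.** For fixed $\beta$, noise does not reduce the limiting additive cost of heavy-ball momentum. It makes that cost relatively small, by adding a common term of order $T^{-1/2}$ to both methods.

**Function class.** In the range of Theorem 4.1, every subclass of $\mathcal F_L(\Delta)$ that contains the isotropic quadratics has the same worst case. Assuming convexity or a Lipschitz Hessian therefore leaves it unchanged.

**What remains open.** We do not determine $W_T(\eta,\beta)$ exactly for $\beta>0$ and $\eta L>1-\beta$, nor the best-iterate constant of heavy ball. Theorem 4.6 is only a lower bound. The Signum and Muon bounds match in order but not in their constants.

## 8 CONCLUSION

Under the averaged squared gradient norm, the worst case of SHB can be computed exactly. For large $T$, every fixed $\beta>0$ is worse than no momentum, at every noise level, by an explicit amount. For deterministic Signum and Muon, the cost is a factor of order $(1-\beta)^{-1/2}$.

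## REFERENCES

Anonymous. Beyond rate optimality: How Polyak's momentum shapes non-convex optimization. Submitted to *ICLR*, 2027.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

A. Defazio. Momentum via primal averaging: Theoretical insights and learning rate schedules for non-convex optimization. arXiv:2010.00406, 2020.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

S. Ganesh, R. Deb, G. Thoppe, and A. Budhiraja. Does momentum help in stochastic optimization? A sample complexity analysis. *UAI*, 2023.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

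B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.

A. Haraux and M. A. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *Journal of Differential Equations*, 1998.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

R. Kidambi, P. Netrapalli, P. Jain, and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. arXiv:1803.05591, 2018.

D. Kim and C. Yun. Understanding Polyak's momentum in deep learning may require rethinking non-convex optimization. icml.cc/virtual/2026/72355, 2026.

Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.

J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.

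B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 1964.

H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

## A PROOFS OF THEOREMS 4.1 AND 4.2

In all appendices we divide $f$ and the oracle by $L$, so that $L=1$. This leaves $M$ unchanged and turns the SHB step size into $h$. In this appendix we also take $\inf f=0$.

### A.1 Proof Sketch

On the quadratic, the cost of the next $n$ iterates is a quadratic form in position and velocity. We turn this form into a potential for a general $f$. The potential satisfies the required one-step inequality whenever its cross coefficient is nonnegative, and we verify that sign condition first.

### A.2 Identities for the Scalar Recurrence

The definitions give $w_0=0$ and $w_{k+1}=\beta w_k+hy_k$. Both $(y_k)$ and $(w_k)$ obey the recurrence with characteristic polynomial
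$$\lambda^2-(1+\beta-h)\lambda+\beta.$$
Denote its roots by $\lambda_1,\lambda_2$, with $\varrho:=|\lambda_1|\ge|\lambda_2|$. Then $\varrho<1$ if and only if $0<h<2+2\beta$. Let
$$A_n=\sum_{k<n}y_k^2,\qquad R_n=\sum_{k=1}^nw_k^2,\qquad S_n=\sum_{k=1}^ny_kw_k.$$
We claim that
$$2S_n+R_n=1-y_n^2,\qquad h(1+\beta)S_n=(1-\beta^2-h)R_n+\beta w_nw_{n+1}.\tag{7}$$
The first identity sums $2y_kw_k+w_k^2=y_{k-1}^2-y_k^2$. For the second, note that
$$hy_k=w_{k+1}-\beta w_k\qquad\text{and}\qquad hy_k=(1-h)w_k-\beta w_{k-1}.$$
Add $\beta$ times the former to the latter, multiply by $w_k$, and sum over $1\le k\le n$.

**Lemma A.1.** *If $\beta>0$ and $0<h\le1-\beta$, then $S_n\ge0$ for all $n$.*

*Proof.* Since $1-\beta^2-h\ge\beta h$, by (7) it suffices to show that $hR_n+w_nw_{n+1}\ge0$. The roots have positive sum and product. If they are real, then $w_k=h\sum_{i<k}\lambda_1^i\lambda_2^{k-1-i}\ge0$ and we are done.

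Otherwise the roots are $\sqrt\beta e^{\pm i\theta}$ with $0<\theta<\pi/2$, and $w_k=H\beta^{k/2}\sin k\theta$ for some $H>0$. If $(n+1)\theta\le\pi$, then $w_nw_{n+1}\ge0$. If $(n+1)\theta>\pi$, some $k\le n$ has $k\theta\in[\pi/4,3\pi/4]$, so $R_n\ge H^2\beta^n/2$. Moreover,
$$\sin n\theta\,\sin(n+1)\theta\ge-\frac{1-\cos\theta}2,\qquad h=1+\beta-2\sqrt\beta\cos\theta\ge2\sqrt\beta(1-\cos\theta).$$
Hence $w_nw_{n+1}\ge-hH^2\beta^n/4\ge-hR_n$. ∎

The map $h\mapsto q$ in (6) is an increasing bijection from $(0,2+2\beta)$ onto $(0,\infty)$, with inverse
$$h=\frac{2(1-\beta)q}{1+qr}.\tag{8}$$
It sends $1-\beta^2$ to $1$, and it sends $1-\beta$ to $\frac{1+\beta}{1+3\beta}>\frac12$.

**Lemma A.2** (cf. Anonymous, 2027, Lemma A.2). *If $0<h<2+2\beta$, then*
$$R_\infty=q,\quad S_\infty=\frac{1-q}2,\quad A_\infty=\frac14\Big(\frac1q+2c+q\Big),\quad\sum_{k\ge1}kw_k^2=\frac14\Big(1+\frac{2q}r+r^2q^2\Big).$$

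*Proof.* Letting $n\to\infty$ in (7) gives the first two values.

Squaring $w_{k+1}=\beta w_k+hy_k$ and summing gives $h^2A_\infty=(1-\beta^2)q-\beta h(1-q)$. By (8), $A_\infty=(1+qr)(1+q/r)/(4q)$. This is the third value, since $r+1/r=2c$.

Eliminating $S_n$ from (7) gives
$$q-R_n=q\Big(y_n^2+\frac{2\beta}{h(1+\beta)}w_nw_{n+1}\Big).$$
Sum over $n\ge0$, using $\sum_nw_nw_{n+1}=\beta R_\infty+hS_\infty=q\big(1-\frac h{1+\beta}\big)$ and (8). The result is
$$\sum_kkw_k^2=q\Big[A_\infty+\frac14\Big(\frac1r-r\Big)(1-qr)\Big],$$
which simplifies to the fourth value. ∎

### A.3 The Lower Bound

Take $f(x)=\frac12\|x+\sqrt{2\Delta}\,e_1\|^2$ with additive noise $\xi_te_1$, where the $\xi_t$ are independent and uniform on $\{\pm\sigma\}$. By linearity,
$$\nabla f(x_t)=\Big(\sqrt{2\Delta}\,y_t-\sum_{k=1}^tw_k\xi_{t-k}\Big)e_1.\tag{9}$$
Hence, for every $h>0$,
$$\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2=2\Delta A_T+\sigma^2\sum_{n<T}R_n=2\Delta J_T.$$

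### A.4 The Comparison Principle

Consider noiseless heavy ball on $\frac12\|x\|^2$, started at position $a$ with velocity $v$. After $k$ steps its position is $y_ka+\frac\beta hw_kv$. Define
$$U_n(a,v)=\sum_{k<n}\Big\|y_ka+\frac\beta hw_kv\Big\|^2=A_n\|a\|^2+2B_n\langle a,v\rangle+C_n\|v\|^2.$$
Here $B_0=0$ and $B_n=\frac\beta hS_{n-1}$ for $n\ge1$. With $v'=\beta v-ha$, we have
$$U_{n+1}(a,v)=\|a\|^2+U_n(a+v',v'),\qquad U_n(h\xi,h\xi)=R_n\|\xi\|^2.\tag{10}$$
The first identity splits off the first iterate. The second uses $hy_k+\beta w_k=w_{k+1}$.

Now let $f\in\mathcal F_1(\Delta)$ and the oracle be arbitrary. Smoothness gives $D(x):=2f(x)-\|\nabla f(x)\|^2\ge0$. Define
$$V_n(x,v)=2A_nf(x)+2B_n\langle\nabla f(x),v\rangle+C_n\|v\|^2=A_nD(x)+U_n(\nabla f(x),v)\ge0.$$
Write $v_t=x_t-x_{t-1}$ with $v_0=0$, and let $\mathbb E_t$ condition on the history before query $t$.

**Lemma A.3.** *If $B_n\ge0$, then*
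$$\|\nabla f(x_t)\|^2+\mathbb E_tV_n(x_{t+1},v_{t+1})\le V_{n+1}(x_t,v_t)+\sigma^2R_n.$$
*This also holds for $n=\infty$ when $0<h<2+2\beta$.*

*Proof.* Let $a=\nabla f(x_t)$. By smoothness,
$$2f(x_{t+1})\le D(x_t)+\|a+v_{t+1}\|^2,\qquad\langle\nabla f(x_{t+1}),v_{t+1}\rangle\le\langle a+v_{t+1},v_{t+1}\rangle.$$
Since $A_n,B_n\ge0$, it follows that
$$V_n(x_{t+1},v_{t+1})\le A_nD(x_t)+U_n(a+v_{t+1},v_{t+1}).$$
We have $v_{t+1}=v'-h\xi$, where $v'=\beta v_t-ha$, $\mathbb E_t\xi=0$ and $\mathbb E_t\|\xi\|^2\le\sigma^2$. By (10), the last term has conditional expectation at most $U_{n+1}(a,v_t)-\|a\|^2+\sigma^2R_n$. Finally, $A_nD(x_t)\le A_{n+1}D(x_t)$. ∎

*Proof of Theorem 4.1.* All $B_n$ are nonnegative, by Lemma A.1 if $\beta>0$ and trivially if $\beta=0$. Apply Lemma A.3 with $n=T-1-t$ and sum over $t<T$. Since $V_0=0$,
$$\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le2A_Tf(x_0)+\sigma^2\sum_{n<T}R_n\le2\Delta J_T.$$
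Section A.3 gives the reverse inequality for the worst case. ∎

*Proof of Theorem 4.2.* If $h\le1-\beta^2$, then $q\le1$, so $B_\infty=\frac{\beta(1-q)}{2h}\ge0$. Summing Lemma A.3 with $n=\infty$ bounds the total by $2\Delta A_\infty+T\sigma^2q$, which is the first claim. This quantity equals $\Delta\big(c+\frac1{2q}+\frac{N^2q}2\big)$. At $q=1/N\le1$ it equals $\Delta K$, and (8) gives the stated step size. ∎

## B PROOFS OF RESULTS IN SECTION 4.2

### B.1 Proof Sketch

A competitive step size has small $A_T$, and this forces geometric decay of $y_t$. For such step sizes, $J_T$ is close to an explicit function of $q$. We then compare SHB and SGD at equal values of $q$.

### B.2 Tail Bounds

**Lemma B.1.** *Let $h>0$.*

*(i) If the roots are real, then $|y_t|\ge\varrho^t$.*

*(ii) If $\varrho\le1$, then $|y_t|\le(2t+1)\varrho^t$ and, for $t\ge1$, $|w_t|\le4t\varrho^{t-1}$.*

*(iii) In all cases, $A_T\ge\frac1{20}\sum_{t<T}\beta^t$.*

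*Proof.* Factoring the recurrence gives
$$y_{t+1}=\lambda_1y_t+(1-\lambda_1)\lambda_2^{t+1}.$$
Claim (ii) follows by induction and $|w_t|\le|y_{t-1}|+|y_t|$.

Real roots cannot have opposite signs. They also satisfy $\lambda_1<1$, because $(1-\lambda_1)(1-\lambda_2)=h>0$ and $\lambda_1\lambda_2<1$. By induction, each term on the right vanishes or has the sign of $\lambda_1^{t+1}$. This proves (i), and it proves (iii) for real roots since $\varrho^2\ge\beta$.

For complex roots, $\beta^t=(\lambda_1^t+\lambda_2^t)y_t-y_{2t}$, so Cauchy–Schwarz gives $\beta^{2t}\le5(y_t^2+y_{2t}^2)$. Thus $\sum_{t<T}\beta^t\le2\sum_{2t<T}\beta^{2t}\le20A_T$. ∎

Define
$$\Gamma_\beta(q)=\frac1{2q}+\frac{N^2q}2+c-\frac M2\Big(1+\frac{2q}r+r^2q^2\Big).$$
For $0<h<2+2\beta$, Lemma A.2 gives
$$2J_T=\Gamma_\beta(q)-2\sum_{t\ge T}y_t^2+2M\sum_{t\ge T}(t-T)w_t^2.\tag{11}$$

In the rest of B.2 and in B.3, assume that $T\ge2$ and $T\ge10K\log T$. We have $K\ge c+1\ge\max\{2,\frac1{1-\beta}\}$. Consequently,
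$$T>80,\qquad T\ge40K,\qquad M\le\frac{K^2}{4T}\le\frac T{6400},\qquad\tilde N^2\ge1+3.8MT.$$

**Lemma B.2.** *If $2A_T\le K$, then $h<2+2\beta$, $q\le2K$ and $|2J_T-\Gamma_\beta(q)|\le T^{-5}$.*

*Proof.* We first show that $\varrho^2\le e^{-1/K}$. For complex roots, $\varrho^2=\beta\le e^{-(1-\beta)}\le e^{-1/K}$. For real roots, the contrary inequality and Lemma B.1(i) would give
$$A_T\ge\int_0^Te^{-t/K}dt=K(1-e^{-T/K})>K/2.$$
In particular $\varrho<1$, so $h<2+2\beta$.

For $t\ge T$ we have $e^{-t/K}\le t^{-10}$. By Lemma B.1(ii), the two tail terms in (11) have magnitudes at most
$$18\sum_{t\ge T}t^{-8}\le18T^{-7}\qquad\text{and}\qquad64M\sum_{t\ge T}t^{-7}\le64MT^{-6}.$$
Each is at most $T^{-5}$, and they enter with opposite signs. Finally, $q/2+c\le2A_\infty\le K+T^{-5}$, so $q\le2K$. ∎

### B.3 Proof of Theorem 4.3

On $(0,2K]$, the bounds $1/r\le2c\le2K$ and $r\le1$ give
$$\tilde N^2\le2\Gamma_\beta'(q)+q^{-2}\le N^2.\tag{12}$$
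Hence the minimum $\Gamma_\beta^*$ of $\Gamma_\beta$ on $(0,2K]$ is attained in $I=[1/N,1/\tilde N]$.

For $q\in I$ we have $2A_T\le2A_\infty\le c+\frac{N+1}2\le K$, so Lemma B.2 applies. A step size with $2A_T>K$ has a larger $J_T$ than the one with $q=1/N$, where $2J_T\le K$ by Theorem 4.2 and Section A.3. Therefore
$$\Big|\inf_{h>0}2J_T(h,\beta)-\Gamma_\beta^*\Big|\le T^{-5}.\tag{13}$$
These arguments apply equally to momentum $0$, with the same $K$ and $I$.

Now $\frac T\Delta W_T(\beta)\ge\inf_h2J_T(h,\beta)$, with equality at momentum $0$ by Theorem 4.1. This gives
$$\mathcal G_T(\beta)\ge\Gamma_\beta^*-\Gamma_0^*-2T^{-5}.$$

Suppose that $MT\ge1$, so that $\tilde N^2\ge4.8$. For $q\in[\frac12,2K]$, integrating (12) gives
$$\Gamma_\beta(q)-\Gamma_\beta(1/\tilde N)\ge(\tilde N/2-1)^2>0.009>2T^{-5}.$$
The infimum of $J_T$ can thus be restricted to $q\le\frac12$. There $h\le1-\beta$, so Theorem 4.1 yields $\frac T\Delta W_T(\beta)=\inf_h2J_T(h,\beta)$.

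If instead $M=0$, then $\frac T\Delta W_T(\beta)\le K=\Gamma_\beta^*$ by Theorem 4.2. In both cases,
$$\mathcal G_T(\beta)\le\Gamma_\beta^*-\Gamma_0^*+2T^{-5}.$$

The difference $\Gamma_\beta^*-\Gamma_0^*$ lies between the minimum and the maximum over $I$ of
$$\Gamma_\beta(q)-\Gamma_0(q)=\frac{2\beta}{1-\beta}\Big[\frac\beta{1+\beta}-Mq\Big(1-\frac{(1-\beta)q}{(1+\beta)^2}\Big)\Big].$$
On $I$, the subtracted term lies between $\frac MN(1-1/\tilde N)$ and $M/\tilde N$. ∎

### B.4 Proof of Corollary 4.4

In both parts $K=O(\sqrt T)$, so Theorem 4.3 applies for large $T$, with $M=0$ or $MT\ge1$. Its proof shows that $\frac T\Delta W_T(\beta)=\Gamma_\beta^*+o(1)$.

If $M=0$, then $\Gamma_\beta^*=1+c$. If $M>0$, then $I$ shrinks to $0$, and $\frac1{2q}+\frac{N^2q}2$ has minimum $N$ on $I$. This proves (a).

For (b), both $M/\tilde N$ and $\frac MN(1-1/\tilde N)$ equal $(\frac12+o(1))\sqrt{M/T}$. Hence $\mathcal G_T(\beta)=\frac{2M}T\big(s(s-\frac12)+o(1)\big)$. ∎

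### B.5 Proof of Theorem 4.5

Put $\varepsilon=1-\beta$. We must show that $\mathcal G_T(\beta)=\Theta(\min\{T,\beta^2/\varepsilon\})$. The hypotheses give
$$\beta^2\ge\frac1T,\qquad N\le2\sqrt{(1+M)T}\le\frac{2T}{\sqrt{C_0}\log T}.$$

**Case $T\ge10K\log T$.** Here $1/\varepsilon\le T$. For large $C_0$ we have $M/\tilde N\le0.52\sqrt{M/T}\le0.52\min\{\beta,\frac14\}$, so $(1+\beta)M/\tilde N\le0.65\beta$. Theorem 4.3 then gives
$$\mathcal G_T(\beta)\ge0.35\beta^2/\varepsilon-2T^{-5}.$$

If $MT\ge1$, the same theorem gives $\mathcal G_T(\beta)\le2\beta^2/\varepsilon+2T^{-5}$. If $MT<1$, note that $\Gamma_0\ge N+1-2M$ on $(0,1]$. With (13) and Theorem 4.2, this gives $\mathcal G_T(\beta)\le c-1+2/T+T^{-5}$. Since $c-1\le2\beta^2/\varepsilon$ and $\beta^2\ge1/T$, the claim follows.

**Case $T<10K\log T$.** For large $C_0$ we have $N\le10^{-3}\min\{K,T\}$. Then $1/\varepsilon\ge c=K-N\ge999N$. In particular $\beta\ge\frac12$, and $\tau:=\min\{T,1/\varepsilon\}\ge999N$.

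Lemma B.1(iii) and Theorem 4.2 give
$$\frac T\Delta W_T(\beta)\ge\frac{1-\beta^T}{10\varepsilon}\ge\frac\tau{20},\qquad\frac T\Delta W_T(0)\le2N\le\frac\tau{400}.$$
Conversely, $\frac T\Delta W_T(\beta)\le\min\{K,2T\}\le2\tau$, where the bound $2T$ comes from letting $h\to0$ in Theorem 4.1. Thus $\mathcal G_T(\beta)=\Theta(\tau)$. ∎

## C PROOF OF THEOREM 4.6

We run the method on the quadratic of Section A.3 and complete squares, as in linear-quadratic control.

**The cost on the quadratic.** The update is $x_{t+1}=x_t-\gamma\sum_{k\le t}a_kg_{t-k}$, where $\gamma=\eta/(1-\beta)$ and $\sum_{k<j}a_k=1-\beta^{j+1}$ for $j\ge1$. In this appendix, set
$$y_0=1,\qquad w_{t+1}=y_t-y_{t+1}=\gamma\sum_{k\le t}a_ky_{t-k}.$$
Let $X$, $\Xi$, $Y$ and $a$ be the generating functions of the scalar true gradients, the noise, $(y_t)$ and $(a_k)$. Then
$$(1-z)X=\sqrt{2\Delta}-\gamma za(X+\Xi),\qquad Y=\frac1{1-z+\gamma za}.$$
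So $X=\sqrt{2\Delta}\,Y-(1-(1-z)Y)\Xi$, which is (9). The total cost is again $2\Delta J_T$, with $J_T$ given by (5).

**Completing squares.** Let $p_1=1$ and $p_{n+1}=\Phi_n(p_n)$, where $\Phi_n(p)=1+\frac{Mnp}{Mn+p}$. For $1\le j<T$ and $n=T-j$,
$$y_{j-1}^2+Mnw_j^2=p_{n+1}y_{j-1}^2-p_ny_j^2+E_j,\qquad E_j=(Mn+p_n)\Big(w_j-\frac{p_ny_{j-1}}{Mn+p_n}\Big)^2.$$
Summing gives $J_T=p_T+\sum_{j=1}^{T-1}E_j$.

**Asymptotics of $p_n$.** Let $\bar p_n=\sqrt{Mn}+\frac12-\frac M4$. Direct expansion gives
$$\Phi_n(\bar p_n)=\bar p_n+\frac M{2\sqrt{Mn}}+O(1/n)=\bar p_{n+1}+O(1/n).$$
Also $\Phi_n(p)-\Phi_n(p')=\frac{(Mn)^2(p-p')}{(Mn+p)(Mn+p')}$. For large $n$, therefore,
$$|p_{n+1}-\bar p_{n+1}|\le\Big(1-\frac1{2\sqrt{Mn}}\Big)|p_n-\bar p_n|+O(1/n).$$
Since $\sum n^{-1/2}=\infty$ and $1/n=o(n^{-1/2})$, we get $p_n-\bar p_n\to0$. Corollary 4.4(a) now gives $2p_T=\frac T\Delta W_T(0)+o(1)$.

**The excess.** Take any step sizes $\gamma_T$, and pass to a subsequence on which $\sum_jE_j$ tends to its limit inferior. We may assume that this limit is finite. Boundedness of $E_1$ forces $\gamma_T=O(T^{-1/2})$, so $\gamma_T\sqrt{MT}\to\theta$ along a further subsequence.

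For each fixed $j$, we then have $y_{j-1}\to1$ and $E_j\to(\theta(1-\beta^{j+1})-1)^2$. By Fatou's lemma, the limit of $\sum_jE_j$ is at least the sum of these values. That sum is finite only if $\theta=1$, and then it equals $\beta^4/(1-\beta^2)$. ∎

## D PROOF OF THEOREM 5.1

### D.1 Proof Sketch and Preliminary Reductions

Put $\delta=\Delta/d$ and $\varepsilon=1-\beta$. We use $f(x)=\sum_i\varphi_i(x_i)$, where each $\varphi_i$ is $1$-smooth with *gap* $\varphi_i(0)-\inf\varphi_i\le\delta$. The coordinates evolve independently on the lattice $\eta\mathbb Z$. In parts (a) and (b), all $\varphi_i$ coincide.

For a single coordinate, write $u=-\varphi'$ and $\bar m=-m$. The iterate moves right exactly when $\bar m_{t+1}=\beta\bar m_t+u(x_t)>0$. We prescribe $u$ on the lattice and then verify the signs of the buffer.

**Lemma D.1.** *Let $u_0\ge0$ and $|u_{j+1}-u_j|\le\eta$ for $0\le j<k$. There is a $1$-smooth $\varphi$ with $-\varphi'(j\eta)=u_j$ for $0\le j\le k$, whose gap is at most*
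$$\eta\max_{0\le j\le k}\sum_{i<j}u_i+2\eta\max_j|u_j|+\tfrac12(u_k)_+^2.$$

*Proof.* Interpolate $u$ linearly. Extend it by the constant $u_0$ to the left and with slope $-1$ to the right. The gap is then $\sup_{x\ge0}\int_0^xu$.

At $x=j\eta$ the integral equals $\eta\sum_{i<j}u_i+\eta(u_j-u_0)/2$. A partial cell adds at most $\eta\max_j|u_j|$, and the final ray adds at most $(u_k)_+^2/2$. ∎

Two simple instances handle extreme step sizes.

- **Constant instance.** Taking $u_0=\dots=u_T=G>0$ gives gradient magnitude $G$ at every iterate. The gap is at most $\eta(T+2)G+G^2/2$.
- **Quadratic instance** (Anonymous, 2027, Lemma D.1). Take $\varphi(x)=(x-a)^2/2$ with $0<a<\sqrt{2\delta}$. For each history of signs, $m_t$ is a nonconstant affine function of $a$. So for all but finitely many $a$, none of $m_1,\dots,m_T$ vanishes. Consecutive gradients then differ by $\eta$, and their average magnitude is at least $\frac{T-1}{2T}\eta$.

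### D.2 Proof of Part (a)

Let $G=\frac{45}{64}\sqrt{\delta/(rT)}$, so that $\delta>2.02\,rTG^2$. It suffices to obtain average gradient magnitude at least $\frac8{15}G$ in one coordinate. We have $rT\ge C_1/2$, which we take to be large. All $O(\cdot)$ constants here are universal.

If $\eta\le rG$, the constant instance works. If $\eta\ge\frac65G$, the quadratic instance works.

In the remaining range, define
$$\theta=2\arcsin\frac\eta{2G}\in[r,1.3],\qquad\zeta=e^{i\theta},\qquad a=\frac G{|\zeta-\beta|},$$
$$u_t=\frac GT+\varepsilon a-a\operatorname{Re}\big[(\zeta-\beta)\zeta^t\big]\qquad(0\le t\le T).$$
Then $|u_{t+1}-u_t|\le G|\zeta-1|=\eta$. For $t\ge1$,
$$\sum_{k<t}\beta^{t-1-k}u_k=\frac GT\cdot\frac{1-\beta^t}\varepsilon+a(1-\cos t\theta)>0.$$
In particular $u_0>0$. On the function from Lemma D.1, induction gives $x_t=t\eta$.

*The gap.* We have
$$|\zeta-\beta|^2=\varepsilon^2\cos^2\frac\theta2+(1+\beta)^2\sin^2\frac\theta2.$$
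This gives $\varepsilon a\le G$ and $\eta\varepsilon a\le2rG^2$. The oscillating part of $u_t$ has partial sums at most $2G/|\zeta-1|=2G^2/\eta$, and $|u_t|\le3G$. By Lemma D.1, the gap is at most $(2rT+O(1))G^2\le\delta$.

*The gradients.* Write $u_t=\mu+G\cos\alpha_t$, where $0\le\mu\le2G$ and $\alpha_t=\alpha_0+t\theta$. The function
$$\psi(\alpha)=\tfrac32\cos\alpha-\tfrac12\cos^3\alpha=\tfrac98\cos\alpha-\tfrac18\cos3\alpha$$
satisfies $|\psi|\le1$, so $|u_t|\ge u_t\psi(\alpha_t)$. This product equals $\frac9{16}G$ plus a combination of $\cos k\alpha_t$, $1\le k\le4$, with coefficients $O(G)$.

Since $r\le k\theta\le5.2<2\pi$, each of these cosines sums over $t<T$ to $O(1/r)$. Therefore
$$\frac1T\sum_{t<T}|u_t|\ge\Big(\frac9{16}-O\Big(\frac1{rT}\Big)\Big)G\ge\frac8{15}G.\qquad∎$$

### D.3 Proof of Part (b)

Let $\eta=\eta_T$ be any sequence of step sizes. Passing to subsequences, we may assume that $\eta\sqrt T$ converges in $[0,\infty]$. If the limit is $0$, use the constant instance with $G=R/\sqrt T$ for an arbitrarily large fixed $R$. If it is $\infty$, use the quadratic instance.

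Otherwise, set
$$b=\frac{\beta(1-\beta)}{1+\beta^2},\qquad n=\lfloor\sqrt{2\delta}/\eta\rfloor-3=\Theta(\sqrt T),$$
and apply Lemma D.1 to the sequence
$$\eta\cdot\big(n,\,n-1,\,\dots,\,1,\ \underbrace{0,\dots,0}_{n},\ 1-b,\,-b,\,-1-b\big).$$
The gap is at most $\eta^2(n+3)^2/2\le\delta$. Call the last three lattice points $X_1,X_2,X_3$, and measure buffers in units of $\eta$.

The buffer is positive along the first $2n$ points, and after them it is at most $n^2\beta^n=o(1)$. The iterate thus passes through $X_1$ to $X_2$. There the updated buffer is
$$s=\beta(1-b)-b+o(1)=\frac{2\beta^3}{1+\beta^2}+o(1)\in(0,1).$$

Whenever the updated buffer at $X_2$ is some $s\in(0,1)$, the next four steps are as follows.

1. The iterate moves to $X_3$, where the buffer becomes $\beta s-1-b<0$.
2. It returns to $X_2$, where the buffer stays negative.
3. It moves to $X_1$, where the buffer becomes $s'=\beta^3s-\beta^2(1+b)-\beta b+1-b$. The choice of $b$ gives $\beta s'-b=\beta^4s$, so $s'>0$.
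4. It returns to $X_2$, where the buffer becomes $\beta^4s\in(0,1)$.

The cycle therefore repeats indefinitely, with mean gradient magnitude $\eta(1+b)/2$. The first $n$ iterates contribute $(1+o(1))\delta/\eta$ in total. The average gradient magnitude is thus at least
$$(1-o(1))\Big(\frac\delta{\eta T}+\frac{\eta(1+b)}2\Big)\ge(1-o(1))\sqrt{\frac{2\delta(1+b)}T}.$$
Multiply by $d$ and use $1+b=\frac{1+\beta}{1+\beta^2}$. ∎

### D.4 Proof of Part (c)

Let $G=c_2\sqrt{\delta/(\varepsilon T)}$ for a small universal $c_2>0$, and recall that $\varepsilon T\ge1$. We construct two scalar functions, possibly equal, with gaps $O(\varepsilon TG^2)\le\delta$. At every $t<T$, at least one of them will have gradient magnitude at least $G/3$. Placing each on $\lfloor d/2\rfloor$ coordinates, and the zero function on any remaining coordinate, then proves the claim.

*Small steps.* If $\eta\le16\varepsilon G$, use the constant instance.

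*Large steps.* If $\eta\ge4G$, let $u$ be the triangle wave between $-G$ and $G$ with $u(0)=G$ and period $\eta/\lfloor\eta/(4G)\rfloor\in[4G,8G]$. It is $1$-Lipschitz and equals $G$ on $\eta\mathbb Z$. It has mean zero, so the gap is $O(G^2)$.

*Intermediate steps.* Suppose that $16\varepsilon G<\eta<4G$, which implies $\beta>0$. Let
$$\theta=\min\{\eta/G,\pi\},\quad H=\frac{4G^2}\eta,\quad\alpha_1=\lceil H/G\rceil\theta,\quad\alpha_2=\alpha_1+\frac\pi2.$$
For $i=1,2$, set
$$z_t=G\cos\big((t\theta-\alpha_i)_+\big),\qquad u_t=z_t+\varepsilon H,\qquad Z_t=\sum_{k<t}z_k.$$
Then $u_0>0$ and $|u_{t+1}-u_t|\le G\theta\le\eta$.

Since $\sin(\theta/2)\ge\theta/\pi\ge\eta/(4G)$, any sum of consecutive terms $G\cos(t\theta-\alpha_i)$ has magnitude at most $H$. The sequence $z_t$ begins with more than $H/G$, and at most $O(H/G)$, terms with $t\theta\le\alpha_i$, all equal to $G$. Hence, for $t\ge1$ and $j\le t$,
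$$0<Z_t=O(H),\qquad Z_t-Z_j\ge-H.$$
Summation by parts now gives
$$\sum_{k<t}\beta^{t-1-k}u_k=\beta^{t-1}Z_t+\varepsilon\sum_{j=1}^{t-1}\beta^{t-1-j}(Z_t-Z_j)+H(1-\beta^t)>0.$$
So $x_t=t\eta$ on both functions supplied by Lemma D.1, and their gaps are at most $4\varepsilon TG^2+O(G^2)$.

If $t\theta\le\alpha_2$, the second sequence has $z_t=G$. Otherwise the two values of $z_t$ are $G$ times the cosine and the sine of one angle, so one of them has magnitude at least $G/\sqrt2$. Since $\varepsilon H<G/4$, one of the two gradients has magnitude at least $G/\sqrt2-G/4>G/3$. ∎
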